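# Higher Order Smoothness of Unitarily Invariant Norms

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Let $s>1$ be a noninteger. It is shown that if a symmetric gauge function is smooth of order $s$, in the uniform Hölder sense, then so is the matrix norm which it generates, with a constant independent of the dimensions. For every integer $s\ge2$ this is false. It follows that, for noninteger $s$, a separable symmetric sequence space has an equivalent $s$-smooth norm exactly when its ideal of compact operators has one. The underlying estimate applies to general functions of the singular values, provided that smoothness is measured in the spectral norm or in a unitarily invariant norm with a uniformly nonsquare gauge function.

## 1. INTRODUCTION

Let $\Phi$ be a map between real normed spaces, and let $s=k+\alpha$, where $k\ge0$ is an integer and $0<\alpha\le1$. If $\Phi$ has $k$ Fréchet derivatives, define

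$$[\Phi]_s=\sup_{x\ne y}\frac{\|D^k\Phi(x)-D^k\Phi(y)\|}{\|x-y\|^\alpha}.\tag{1.1}$$

For $s>1$, a norm will be called *$s$-smooth with constant $K$* if $[\,\|\cdot\|^s\,]_s\le K$, the seminorm being computed in that same norm. Homogeneity then gives

$$\big\|D^j(\|\cdot\|^s)(x)\big\|\le K\|x\|^{s-j},\qquad 0\le j\le k.\tag{1.2}$$

By the chain rule and homogeneity, an equivalent requirement is that, near the unit sphere, the first $k$ derivatives of the norm are bounded and the $k$th is $\alpha$-Hölder. The bounds in either formulation control those in the other, in every dimension.

Watson [14] expressed the subdifferential of an orthogonally invariant norm $\|A\|=\phi(\sigma(A))$ through that of its gauge function $\phi$. When $\phi$ is differentiable, the only subgradient at $A=U\Sigma V^T\neq 0$ is $U\operatorname{diag}(\nabla\phi(\sigma))V^T$. This paper is concerned with how smoothly that matrix depends on $A$. The singular vectors are not continuous, and the higher derivatives involve the reciprocals of all the gaps between singular values. It is therefore not clear that any bound survives as the dimensions grow.

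The main result (Theorem 3) is that, for noninteger $s>1$, an $s$-smooth gauge function with constant $K$ generates an $s$-smooth matrix norm whose constant depends only on $s$ and $K$. No other condition on $\phi$ is needed. Theorem 5 shows that every integer $s\ge2$ must be excluded.

Section 2 describes earlier work and fixes notation. Smoothness measured in the spectral norm is treated in Section 3. Section 4 reduces uniformly nonsquare norms to that case, and Section 5 gives the results on norms and operator ideals. It will be assumed that $m\ge n$. The proofs are given for complex $m\times n$ matrices, regarded as a real vector space, and the real case follows by restriction.

## 2. UNITARILY INVARIANT NORMS

A function $f$ on $\mathbb R^n$ is *absolutely symmetric* if it is invariant under permutations and sign changes of the coordinates. It defines a matrix function $F(A)=f(\sigma(A))$. An absolutely symmetric norm $\phi$ is a symmetric gauge function, and every unitarily invariant norm has the form $\phi\circ\sigma$. Standard facts about these norms may be found in Bhatia [5]. The spectral and trace norms will be written $\|\cdot\|_\infty$ and $\|\cdot\|_1$.

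In a fixed dimension, the passage of higher differentiability from symmetric functions to functions of eigenvalues was established by Ball [4] and Sylvester [12]. These results give no bounds uniform in the dimension. For operator ideals, first derivatives were treated by Arazy [2]. Tomczak-Jaegermann [13] obtained smoothness of order at most two under convexity and concavity assumptions on $\phi$; see also the survey [6]. For the Schatten classes, a question of Arazy and Friedman [3] on higher derivatives was answered by Potapov and Sukochev [9], and the answer was extended to noncommutative $L_p$ spaces in [10]. These proofs use the fact that the $p$th power of the norm is the trace of a function of one variable. A general gauge function has no such form, and no result of order $s>2$ covering general gauge functions appears to be known.

Two earlier ideas are used below. One is the dyadic decomposition by which Aleksandrov and Peller [1] proved that Hölder functions of one variable are operator Hölder. The other is the cutting construction in the theorem of Weyl, von Neumann and Kuroda [8].

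Until Theorem 5, $s$ is not an integer, so that $0<\alpha<1$. Let $\Delta_h\Phi(x)=\Phi(x+h)-\Phi(x)$. Integration gives

$$\|\Delta_y\Delta_h^k\Phi(x)\|\le[\Phi]_s\|y\|^\alpha\|h\|^k.\tag{2.1}$$

The following converse is classical. Its proof shows that the constant is independent of the spaces.

LEMMA 1. *If $\Phi$ is a $C^k$ map between finite dimensional normed spaces, then*

$$[\Phi]_s\le C(s)\sup_{x,\ h\ne0}\frac{\|\Delta_h^{k+1}\Phi(x)\|}{\|h\|^s}.$$

*Proof.* Let the supremum be at most 1. For $I\subseteq\{1,\dots,k+1\}$ put $a_I=\sum_{i\in I}h_i$ and $b_I=-\sum_{i\in I}h_i/i$. Then

$$\Delta_{h_1}\cdots\Delta_{h_{k+1}}\Phi(x)=\sum_I(-1)^{|I|}\Delta_{b_I}^{k+1}\Phi(x+a_I).$$

To see this, expand $\sum_{j=0}^{k+1}(-1)^j\binom{k+1}{j}\prod_i\Delta_{(1-j/i)h_i}$, in which only the term $j=0$ is nonzero. Thus mixed differences of order $k+1$, with steps of norm at most $\rho$, are bounded by $C\rho^s$.

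For unit vectors $u_i$ let $q_\rho=\rho^{-k}\Delta_{\rho u_1}\cdots\Delta_{\rho u_k}\Phi$. Since $\Delta_{2h}=2\Delta_h+\Delta_h^2$, it follows that $\|q_{2\rho}-q_\rho\|\le C\rho^\alpha$. Summation gives $\|q_\rho-D^k\Phi(u_1,\dots,u_k)\|\le C\rho^\alpha$. Finally, $\|q_\rho(x)-q_\rho(y)\|\le C\rho^\alpha$ when $\rho=\|x-y\|$. ■

It is convenient to work with Hermitian matrices. Let $J$ be a Hermitian involution, and fix an orthogonal decomposition of the underlying space into $J$-invariant blocks. Define

$$\mathcal A=\{A\text{ block diagonal}:A^*=A,\ JA=-AJ\},$$

$$\mathcal K=\{X\text{ block diagonal}:X^*=-X,\ JX=XJ\}.$$

With one block and $J=I_m\oplus(-I_n)$, the space $\mathcal A$ consists of the dilations $\begin{pmatrix}0&Z\\Z^*&0\end{pmatrix}$ of the $m\times n$ matrices $Z$. Odd real functions map $\mathcal A$ into itself. Also $[X,A]=XA-AX$ lies in $\mathcal A$ for $X\in\mathcal K$ and $A\in\mathcal A$.

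For a map $\Phi$ on $\mathcal A$, let $[\Phi]^\flat_s$ be the supremum of (1.1) over the restrictions of $\Phi$ to subspaces of mutually commuting matrices. In the case of one block, each such subspace can be carried into the dilations of real diagonal matrices by a unitary matrix commuting with $J$. Indeed, $J$ interchanges the joint eigenspaces belonging to opposite eigenvalues. If $v$ runs through orthonormal bases of one space from each nonzero pair, the vectors $(v\pm Jv)/\sqrt2$ are common singular vectors.

Fix $A\in\mathcal A$, with spectral projections $P_u$. The *multiplier* with symbol $\mu$ is the map

$$Y\mapsto\sum_{u,v}\mu(u,v)P_uYP_v.$$

Multipliers commute with each other, and with left and right multiplication by any matrix which commutes with $A$. Since $JP_uJ=P_{-u}$, a real symbol unchanged by $(u,v)\mapsto(v,u)$ and by $(u,v)\mapsto(-u,-v)$ preserves $\mathcal A$ and $\mathcal K$. A real symbol which changes sign under both substitutions maps $\mathcal A$ into $\mathcal K$.

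Choose a smooth even function $\chi$, supported in $[-1,1]$ and equal to 1 on $[-\frac12,\frac12]$. Choose a smooth odd function $\gamma$ of compact support, with $\gamma(t)=1/t$ for $\frac14\le|t|\le1$. For $r>0$, let $T_r$ and $\Gamma_r$ have the symbols $\chi((v-u)/r)$ and $r^{-1}\gamma((v-u)/r)$, and put $S_r=T_r-T_{r/2}$. By Fourier inversion these maps are integrals of $Y\mapsto e^{itA}Ye^{-itA}$. Hence, in every unitarily invariant norm, $T_r$, $S_r$ and $r\Gamma_r$ are bounded by an absolute constant. Furthermore,

$$Y=T_rY+S_{2r}Y+S_{4r}Y+\cdots\quad\text{(a finite sum)},\qquad[\Gamma_rS_rY,A]=S_rY.\tag{2.2}$$

Let $\tau_1$ denote rounding to an integer towards zero. Let $\tau_2$ denote rounding to the nearest integer, with ties away from zero. Put

$$A^{r,c}=2r\,\tau_c(A/2r)\in\mathcal A,\qquad c=1,2,$$

so that $\|A-A^{r,c}\|_\infty\le2r$. Let $\mathcal E_{r,c}$ be the pinching onto the eigenspaces of $A^{r,c}$, and set

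$$\Pi_{r,1}=\mathcal E_{r,1},\qquad\Pi_{r,2}=\mathcal E_{r,2}(1-\mathcal E_{r,1}).$$

These multipliers have norm at most 2, and $\Pi_{r,c}Y$ commutes with $A^{r,c}$. Two numbers less than $r$ apart are identified by at least one of the two roundings. Therefore

$$Y=\Pi_{r,1}Y+\Pi_{r,2}Y\quad\text{if }P_uYP_v=0\text{ whenever }|u-v|\ge r.\tag{2.3}$$

## 3. THE SPECTRAL NORM

In this section $\mathcal A$ and $\mathcal K$ carry the spectral norm, and the blocks are arbitrary. The proof proceeds by differentiation, so maps more general than invariant functions are needed.

Let $\mathcal V$ be a finite dimensional normed space, with a bilinear map $\mathcal K\times\mathcal V\to\mathcal V$ such that $\|X\cdot v\|\le\kappa\|X\|\,\|v\|$. A smooth map $\Phi:\mathcal A\to\mathcal V$ will be called *equivariant* if

$$D\Phi(A)[X,A]=X\cdot\Phi(A),\qquad X\in\mathcal K,\ A\in\mathcal A.\tag{3.1}$$

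The left hand side is the derivative in the direction of the commutator. Invariant functions correspond to $\kappa=0$.

THEOREM 1. *Let $s>0$ be a noninteger, and let $\Phi$ be smooth and equivariant. Then*

$$[\Phi]_s\le C(s,\kappa)\,[\Phi]^\flat_s.$$

*Proof.* Assume that $[\Phi]^\flat_s\le1$. The proof is by induction on $k$.

*The case $k=0$.* By scaling, it is enough to bound $\|\Phi(A)-\Phi(B)\|$ when $\|A-B\|=\eta$, where $\eta>0$ is a small absolute constant.

Let $\psi_c$ be the convolution of $\tau_c$ with an even mollifier supported in $[-\frac18,\frac18]$, and put $w_c=\tau_c-\psi_c$. Choose a smooth periodic function $\beta$ with $\beta w_2=w_2$ and $\beta w_1=0$. The derivatives of $\psi_1$, $\psi_2$ and $\beta$ are Fourier transforms of finite measures. Since $\|e^{itA}-e^{itB}\|\le|t|\,\|A-B\|$, these three functions are Lipschitz on Hermitian matrices, with absolute constants.

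Put $A'=\tau_2(A)$ and $B'=\tau_1(B)$, and let $\mathcal E$ be the pinching onto the eigenspaces of $B'$. Then

$$(1-\mathcal E)\psi_2(A)=(1-\mathcal E)\big(\psi_2(A)-\psi_2(B)\big)=O(\eta).$$

Also

$$[w_2(A),B']=[w_2(A),\psi_1(B)-\psi_1(A)]+[w_2(A),w_1(B)]=O(\eta),$$

because $w_2(A)w_1(B)=w_2(A)(\beta(A)-\beta(B))w_1(B)$. The formula $\mathcal EZ=\int_0^1e^{2\pi itB'}Ze^{-2\pi itB'}\,dt$ now gives $(1-\mathcal E)w_2(A)=O(\eta)$. Thus $\eta$ can be fixed so that $G=\mathcal EA'$ satisfies $\|G-A'\|\le\frac14$.

The path $Z_t=\psi_2(A'+t(G-A'))$, $0\le t\le1$, is smooth, has bounded speed, and starts at $A'$. Its eigenvalues are integers, and so are constant. Hence $\dot Z_t$ has zero diagonal blocks relative to the eigenspaces of $Z_t$. For the multipliers of $Z_t$, this means that $T_1\dot Z_t=0$. By (2.2) and (2.3),

$$\dot Z_t=\sum_{r=2,4,\dots}\sum_c[X_{r,c},Z_t],\qquad X_{r,c}=\Gamma_r\Pi_{r,c}S_r\dot Z_t.$$

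Here $\|X_{r,c}\|\le C/r$, and $X_{r,c}$ commutes with $Z_t^{r,c}$. Thus $X_{r,c}\cdot\Phi(Z_t^{r,c})=0$ by (3.1), and

$$\Big\|\frac d{dt}\Phi(Z_t)\Big\|\le\sum_{r,c}\big\|X_{r,c}\cdot\big(\Phi(Z_t)-\Phi(Z_t^{r,c})\big)\big\|\le C\sum_rr^{\alpha-1}\le C.$$

Each of the pairs $(A,Z_0)$, $(Z_1,G)$, $(G,B')$, $(B',B)$ consists of commuting matrices a bounded distance apart. This completes the case $k=0$.

*The case $k\ge1$.* Differentiation of (3.1) shows that $D\Phi$ is equivariant, with constant $\kappa+2$, for the action $(X\cdot L)Y=X\cdot(LY)-L[X,Y]$. Since $[\Phi]_s=[D\Phi]_{s-1}$, it suffices by induction to prove that

$$[D\Phi]^\flat_{s-1}\le C.\tag{3.2}$$

Let $Q_Z$ be the Taylor polynomial of degree $k$ of $\Phi$ at $Z$, and put $R_Z=\Phi-Q_Z$. If $[X,Z]=0$, comparison of homogeneous terms at $Z$ shows that $Q_Z$ satisfies (3.1) for this $X$. Hence

$$DR_Z(A)[X,A]=X\cdot R_Z(A)\qquad\text{if }[X,Z]=0.\tag{3.3}$$

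If $A$, $H$ and $Z$ commute with each other, the hypothesis gives

$$\|D^jR_Z(A)(H,\dots,H)\|\le\|A-Z\|^{s-j}\|H\|^j,\qquad0\le j\le k.\tag{3.4}$$

Suppose that $A$ and $Y$ both commute with $Z$ and with $Z'$, and that $\|A-Z\|\le\rho$ and $\|A-Z'\|\le\rho$. If $\|Y\|=\rho$, then $(R_Z-R_{Z'})(A+tY)$ is a polynomial in $t$ of degree at most $k$. By (3.4) with $j=0$, it is bounded by $2(2\rho)^s$ on $[-1,1]$. Estimating its derivative gives, for any such $Y$,

$$\|D(R_Z-R_{Z'})(A)Y\|\le C\rho^{s-1}\|Y\|.\tag{3.5}$$

The next step is to show that if $A$ and $Y$ commute with $Z$, though not necessarily with each other, and $\|A-Z\|\le\rho$, then

$$\|DR_Z(A)Y\|\le C\rho^{s-1}\|Y\|.\tag{3.6}$$

Take $\|Y\|=1$, use the multipliers of $A$, and write $R_{r,c}$ for the remainder at $A^{r,c}$. Define

$$e_r=\sum_cDR_{r,c}(A)\,\Pi_{r,c}T_rY.$$

Since $Y$ commutes with $Z$, it only connects eigenvalues of $A$ at most $2\rho$ apart. So $T_{4\rho}Y=Y$, and (3.5) gives $\|DR_Z(A)Y-e_{4\rho}\|\le C\rho^{s-1}$. By (2.3),

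$$e_r-e_{r/2}=\sum_cDR_{r,c}(A)\,\Pi_{r,c}S_rY+\sum_{c,c'}D(R_{r,c}-R_{r/2,c'})(A)\,\Pi_{r,c}\Pi_{r/2,c'}T_{r/2}Y.$$

By (2.2) and (3.3), the terms of the first sum equal $(\Gamma_r\Pi_{r,c}S_rY)\cdot R_{r,c}(A)$, and so are $O(r^{s-1})$. The same bound holds for the second sum, by (3.5). For small $r$ the matrix $T_rY$ commutes with $A$, so $e_r\to0$ by (3.4). Summation over $r=4\rho,2\rho,\rho,\dots$ proves (3.6), since $s>1$.

Now let $A$ and $H$ commute, with $\|H\|=\rho$, and let $\|Y\|=1$. By Lemma 1, (3.2) will follow if the $k$th difference of

$$t\mapsto D\Phi(A+tH)Y$$

at $t=0,1,\dots,k$ is $O(\rho^{s-1})$. Put $r_0=C_0\rho$, where $C_0$ is a large constant depending on $k$. Split $Y$ into the pieces

$$Y_{r_0,c}=\Pi_{r_0,c}T_{r_0}Y,\qquad Y_{r,c}=\Pi_{r,c}S_rY\quad(r=2r_0,4r_0,\dots).$$

For the piece $Y_{r,c}$, the map $\Phi$ may be replaced by $R_{r,c}$, since this changes the function of $t$ by a polynomial of degree less than $k$. The two pieces with $r=r_0$ then contribute $O(\rho^{s-1})$, by (3.6).

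For $r>r_0$, solve

$$X(t)=\Gamma_r\big(Y_{r,c}-t[X(t),H]\big)$$

by a Neumann series. If $C_0$ is large enough, the series converges for $0\le t\le k$, and $\|X^{(j)}(t)\|\le Cr^{-1}(\rho/r)^j$ for $j\le k$. Because $H$ commutes with $A$, every term lies in $\mathcal K$, commutes with $A^{r,c}$, and only connects eigenvalues with $r/4\le|u-v|\le r$. Thus $[X(t),A+tH]=Y_{r,c}$, and (3.3) gives

$$DR_{r,c}(A+tH)Y_{r,c}=X(t)\cdot R_{r,c}(A+tH).$$

By (3.4), the $k$th derivative of the right hand side is $O(\rho^kr^{\alpha-1})$. The sum over $r>r_0$ is $O(\rho^{s-1})$, since $\alpha<1$. This proves (3.2). ■

## 4. UNIFORMLY NONSQUARE NORMS

Following James [7], call $\phi$ *uniformly nonsquare with constant* $\theta\in[\frac12,1)$ if

$$\min\{\phi(x+y),\phi(x-y)\}\le2\theta\qquad\text{whenever }\phi(x)\le1,\ \phi(y)\le1.$$

Assume that this holds. For disjointly supported $u$ and $v$, apply it to the pairs $(u,v)$ and $(u+v,u-v)$. This gives

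$$\phi(u+v)\le2\theta\max\{\phi(u),\phi(v)\},\qquad\min\{\phi(u),\phi(v)\}\le\theta\,\phi(u+v).\tag{4.1}$$

Extend $\phi$ to longer vectors by applying it to the $n$ entries of largest modulus. The first inequality shows that repeating every entry $2^g$ times multiplies $\phi$ by at most $(2\theta)^g$. The second shows that if $x\in\mathbb R^n$ is split into $2^q$ disjoint parts, then one of them has norm at most $\theta^q\phi(x)$.

Let $\mathcal A$ be the space of dilations of $m\times n$ matrices. In this section $\|\cdot\|$ is the unitarily invariant norm on matrices of order $m+n$ given by the extended $\phi$. The dilation of $Z$ has norm between $\phi(\sigma(Z))$ and $2\phi(\sigma(Z))$. Constants $C$ depend only on $s$ and $\theta$. Subspaces are identified with their orthogonal projections.

Fix $A,H\in\mathcal A$ with $\|H\|\le1$. All multipliers and roundings are those of $A$. Write $H=\sum_{j\in\mathbb Z}H_j$, where $H_j\in\mathcal A$ is the part of $H$ with eigenvalues of modulus in $(2^{-j-1},2^{-j}]$. Put

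$$n_j=\operatorname{rank}H_j,\qquad m_j(g)=\sum_{i\le j-g}2^{j-i}n_i.$$

LEMMA 2. *Let $g\ge0$ and $L\ge1$ be integers, and let $(Z_j)$ be a finite family of matrices.*

(i) *If $\|Z_j\|_\infty\le2^{-j-g}$ and $\|Z_j\|_1\le2^{-j}n_j$, then $\|\sum Z_j\|\le4\theta^g$.*

(ii) *If $\|Z_j\|_\infty\le2^{-j}$ and $\operatorname{rank}Z_j\le Lm_j(g)$, then $\|\sum Z_j\|\le CL\theta^g$.*

*Proof.* In (i), $Z_j$ is a convex combination of matrices with the same spectral norm bound and with rank at most $2^gn_j$. So this rank bound may be assumed. The singular values of the sum with index greater than $2^g\sum_{i<j}n_i$ are then at most $\sum_{i\ge j}2^{-i-g}=2^{1-j-g}$. The vector having $n_j$ entries equal to $2^{-j}$, for each $j$, has norm at most 2. Hence $\|\sum Z_j\|\le2^{1-g}\cdot2(2\theta)^g$.

In (ii), use the singular value decomposition to write $Z_j=\sum_{d\ge g}Z_{j,d}$, with $\|Z_{j,d}\|_\infty\le2^{-j}$ and $\operatorname{rank}Z_{j,d}\le L2^dn_{j-d}$. For fixed $d$, part (i) applies to the family $(Z_{i+d,d}/L)_i$, with $d$ in place of $g$. Summing over $d$ gives the result. ■

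Some directions have a large norm but little effect on the higher differences of an invariant function. They are detected by the seminorm

$$\nu(Y)=\inf\Big\{\|Y_0\|+\sum_i\|X_i\|_\infty\big(1+\|A-A_i\|^\alpha\big)\Big\}.$$

The infimum is over all finite representations $Y=Y_0+\sum_i[X_i,A]$ with $Y_0,A_i\in\mathcal A$, $X_i\in\mathcal K$ and $[X_i,A_i]=0$.

LEMMA 3. *Let $s>1$, and let $F$ be a smooth function on $\mathcal A$ which is invariant under conjugation by unitary matrices commuting with $J$. If $M=[F]_s<\infty$ and $G,Y\in\mathcal A$ with $\|G\|\le5$, then*

$$|\Delta_G^kDF(A+G)Y|\le CM\nu(Y).$$

*Proof.* The bound $CM\|Y\|$ follows from (2.1) applied to $DF$. It remains to consider $Y=[X,A]$, where $[X,A_1]=0$.

Replace $F$ by its Taylor remainder $R$ of degree $k$ at $A_1$. This does not change the difference to be estimated. As in (3.3), $DR(B)[X,B]=0$ for all $B$. Hence

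$$DR(A+tG)[X,A]=-t\,u(t),\qquad u(t)=DR(A+tG)[X,G].$$

The $k$th difference of $tu(t)$ at $t=1$ is $\Delta^ku(1)+k\Delta^{k-1}u(2)$. Since $\|[X,G]\|\le10\|X\|_\infty$, the first term is at most $CM\|X\|_\infty$ in modulus. Since $\|D^kR(B)\|\le M\|B-A_1\|^\alpha$, the second is at most $CM\|X\|_\infty(1+\|A-A_1\|^\alpha)$. ■

Let $d$ be an integer power of 2. The level sets of $u\mapsto\tau_1(u/d)$ will be called *$d$-cells*. A subspace is *$d$-adapted* if it is invariant under $J$ and under the spectral projection of $A$ for every $d$-cell. It then commutes with $A^{d,1}$ and $A^{d,2}$, and it is also $2d$-adapted. A $d$-cell consists of at most $2^{g+1}$ cells of size $2^{-g}d$. Consequently,

$$\text{a $d$-adapted space $U$ lies in a $2^{-g}d$-adapted space of dimension at most }2^{g+1}\dim U.\tag{4.2}$$

LEMMA 4. *Let $Y_j\in\mathcal A$ satisfy $\|Y_j\|_\infty\le2^{-j}$ and $\|Y_j\|_1\le2^{-j}n_j$. Then for $r=2,4,8,\dots$,*

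$$\nu\Big(\sum_jS_{r2^{-j}}Y_j\Big)\le Cr^{\alpha-1}\log r.$$

*Proof.* Put $d_j=r2^{-j}$, and choose an integer $g\le C\log r$ with $\theta^g\le1/r$. Split each term by (2.3), and split the indices into residue classes modulo $g$. It is enough to show that, for one value of $c$ and with $j$ restricted to one class,

$$\nu\Big(\sum_j[X_j,A]\Big)\le Cr^{\alpha-1},\qquad X_j=\Gamma_{d_j}\Pi_{d_j,c}S_{d_j}Y_j.$$

The matrix $X_j\in\mathcal K$ commutes with $A_j=A^{d_j,c}$, and satisfies $\|X_j\|_\infty\le C/r$ and $\|X_j\|_1\le Cn_j/r$. Its eigenspaces split orthogonally into subspaces $\operatorname{span}\{v,Jv\}$, where $v$ is an eigenvector of $A_j$. So $rX_j/C$ is a convex combination of matrices $Z_j$ such that

$$Z_j\in\mathcal K,\qquad[Z_j,A_j]=0,\qquad\|Z_j\|_\infty\le1,\qquad\operatorname{rank}Z_j\le2n_j.$$

Since $\nu$ is a seminorm, it may be assumed that $X_j=Z_j/r$.

Each eigenspace of $A_j$ corresponds to at most three $d_j$-cells. The range of $Z_j$ therefore lies in a $d_j$-adapted space $U_j$ of dimension at most $6n_j$. Let $V_j$ be the smallest $d_j$-adapted space containing $U_i$ for all $i<j$ in the class. These spaces increase with $j$, and $\dim V_j\le12m_j(g)$ by (4.2). Put

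$$Z_j'=(I-V_j)Z_j(I-V_j).$$

This matrix lies in $\mathcal K$ and commutes with $A_j$, and its range lies in $V_{j+g}\ominus V_j$. The ranges are thus mutually orthogonal, and $X=r^{-1}\sum Z_j'$ satisfies $\|X\|_\infty\le1/r$.

The matrix

$$r^{-1}[Z_j-Z_j',A]=r^{-1}[Z_j-Z_j',A-A_j]$$

has spectral norm at most $8\cdot2^{-j}$ and rank at most $4\dim V_j$. By Lemma 2(ii),

$$\Big\|\sum_j[X_j,A]-[X,A]\Big\|\le C\theta^g\le C/r.$$

Finally, let $P^{(j)}$ be the range projection of $Z_j'$, let $P=\sum P^{(j)}$, and put

$$\widetilde A=\sum_jA_jP^{(j)}+(I-P)A(I-P)\in\mathcal A.$$

Then $\widetilde A$ commutes with $X$. Lemma 2(i), with $g=0$, shows that $(A-\widetilde A)P=\sum(A-A_j)P^{(j)}$ has norm at most $Cr$. The compression of $A-\widetilde A$ to $I-P$ is zero, so $\|A-\widetilde A\|\le Cr$. Hence $\nu([X,A])\le Cr^{\alpha-1}$. ■

The next lemma is the reduction to the spectral norm. Up to small errors, it splits the pair $(A,H)$ into blocks, on each of which a multiple of the spectral norm gives adequate control.

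LEMMA 5. *For $0<\varepsilon<1$ there is a constant $\Lambda=\Lambda(s,\theta,\varepsilon)$ with the following property. There are finitely many mutually orthogonal $J$-invariant subspaces $W_a$, numbers $b_a>0$, and matrices $A',H'\in\mathcal A$ commuting with every $W_a$, such that*

(i) *$\|A-A'\|\le\varepsilon$, $\nu(H-H')\le\varepsilon$, and $\|H'\|\le5$;*

(ii) *$H'=\sum_aW_aH'W_a$ and $\|W_aH'W_a\|_\infty\le2b_a$;*

(iii) *$\|\sum_ab_aW_a\|\le\Lambda$.*

*Proof.* Four parameters are chosen in turn, depending only on $s$, $\theta$ and $\varepsilon$. They are a power $r_0$ of 2 and positive integers $p,q,g$. Put $d_j=r_02^{-j}$ and $L=4^p$.

Let $E_j$ be the range projection of $H_j$, and let $\overline E_j$ be its pinching onto the $d_j$-cells. Let $U_j$ be the spectral projection of $\overline E_j$ for eigenvalues exceeding $1/L$. It is $d_j$-adapted, and its rank is at most $Ln_j$ because $\operatorname{tr}\overline E_j=n_j$. If $P$ is the projection for one $d_j$-cell, then

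$$\|P(I-U_j)E_j\|_\infty^2=\|(I-U_j)PE_jP(I-U_j)\|_\infty\le4^{-p}.$$

Consequently every block, relative to the $d_j$-cells, of

$$Y_j=H_j-U_jH_jU_j=(I-U_j)H_j+U_jH_j(I-U_j)$$

has spectral norm at most $2^{1-j-p}$. The matrix $T_{d_j}Y_j$ depends only on the block tridiagonal part of $Y_j$. Thus

$$\|T_{d_j}Y_j\|_\infty\le C2^{-j-p},\qquad\|T_{d_j}Y_j\|_1\le C2^{-j}n_j.$$

By (2.2) and Lemmas 2(i) and 4, for any set $\mathcal I$ of indices,

$$\nu\Big(\sum_{j\in\mathcal I}Y_j\Big)\le C\theta^p+C\sum_{r=2r_0,4r_0,\dots}r^{\alpha-1}\log r.$$

Choose $r_0$ and $p$ so that this is at most $\varepsilon/3$. Choose $q$ so that $2\theta^q\le\varepsilon/3$.

Divide the indices $j$ into $2^q$ classes according to the residue of $\lfloor j/g\rfloor$ modulo $2^q$. By (4.1), the sum of the $H_j$ over one of these classes has norm at most $2\theta^q$. Discard that class. The remaining indices form runs $\mathcal I_a$, $a\in\mathbb Z$, separated by gaps of $g$ indices. Their first elements $j_a$ satisfy $j_{a+1}-j_a=2^qg$.

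Let $V_a$ be the smallest $d_{j_a}$-adapted space containing $U_i$ for all remaining $i<j_a$. These spaces increase with $a$, they vanish for large negative $a$, and (4.2) gives

$$\dim V_a\le2Lm_{j_a}(g).\tag{4.3}$$

Put $W_a=V_{a+1}\ominus V_a$ and $b_a=2^{-j_a}$. Only finitely many $W_a$ are nonzero. Define

$$G_a=\sum_{j\in\mathcal I_a}U_jH_jU_j,\qquad H'=\sum_aW_aG_aW_a,$$

and let $A'$ be the pinching of $A$ onto the $W_a$ and their common orthogonal complement. Then (ii) holds.

The range of $G_a$ lies in $V_{a+1}$. So $G_a-W_aG_aW_a$ has rank at most $2\dim V_a$, and its spectral norm is at most $4b_a$. By (4.3) and Lemma 2(ii),

$$\Big\|\sum_aG_a-H'\Big\|\le CL\theta^g.\tag{4.4}$$

Next, $A-A'$ is the sum of the matrices $(I-V_{a+1})AW_a$ and their adjoints. In this product $A$ may be replaced by $A-A^{d,1}$ with $d=d_{j_{a+1}}$, since $V_{a+1}$ is $d$-adapted. The product therefore has spectral norm at most $2r_0b_{a+1}$ and rank at most $\dim V_{a+1}$. Hence

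$$\|A-A'\|\le Cr_0L\theta^g.\tag{4.5}$$

Choose $g$ so that the right hand sides of (4.4) and (4.5) are at most $\varepsilon/3$. The difference $H-H'$ is the sum of the discarded class, the remaining $Y_j$, and the matrix in (4.4). Since $\nu\le\|\cdot\|$, it follows that $\nu(H-H')\le\varepsilon$. Lemma 2(i) gives $\|\sum G_a\|\le4$, so (i) is proved. Finally, $b_a=2^{2^qg}b_{a+1}$, and (iii) follows from (4.3) and Lemma 2(ii). ■

THEOREM 2. *Let $s>1$ be a noninteger. Let $\phi$ be either the $l_\infty$ norm or a symmetric gauge function which is uniformly nonsquare with constant $\theta$. Let $f$ be absolutely symmetric with $[f]_s<\infty$, measured in $\phi$. Then $F=f\circ\sigma$ is $k$ times continuously differentiable on the $m\times n$ matrices, and in the norm $\phi\circ\sigma$,*

$$[F]_s\le C\,[f]_s.$$

*The constant depends only on $s$ in the first case, and only on $s$ and $\theta$ in the second.*

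*Proof.* Convolution with a radial mollifier preserves the symmetry of $f$ and does not increase $[f]_s$. The corresponding matrix functions converge locally uniformly, and a uniform bound on their seminorms passes to the limit by the Arzelà–Ascoli theorem. So $f$ may be assumed smooth.

By a theorem of Schwarz [11], a smooth function invariant under a compact linear group is a smooth function of generators of the invariant polynomials. Here these are $\sum_ix_i^{2j}$, $1\le j\le n$, so $F$ is smooth. Regard $F$ as a function on $\mathcal A$, and take $[f]_s\le1$. The description of commuting subspaces in Section 2 gives $[F]^\flat_s\le1$. The $l_\infty$ case now follows from Theorem 1.

In the second case, Theorem 1 and the equivalence of norms show that $M=[F]_s$ is finite. Let $\|H\|=1$, and apply Lemma 5. With $G_t=H'+t(H-H')$,

$$\frac d{dt}\Delta_{G_t}^{k+1}F(A)=(k+1)\,\Delta_{G_t}^kDF(A+G_t)(H-H').$$

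Lemma 3, followed by (2.1) for the change from $A$ to $A'$, gives

$$|\Delta_H^{k+1}F(A)-\Delta_{H'}^{k+1}F(A')|\le CM\varepsilon^\alpha.$$

Let $A''$ be the part of $A'$ on the common complement of the $W_a$. For Hermitian $B=\bigoplus B_a$, with blocks $W_a$ and anticommuting with $J$, put

$$\Psi(B)=F\Big(A''+\sum_ab_aB_a\Big).$$

This is a smooth invariant function. The affine map in its argument takes commuting families to commuting families, and $\|\sum b_aB_a\|\le\Lambda\|B\|_\infty$. Thus $[\Psi]^\flat_s\le\Lambda^s$ in the spectral norm. Theorem 1 and Lemma 5(ii) give

$$|\Delta_{H'}^{k+1}F(A')|\le C\Lambda^s.$$

The same argument applies to $c^{-s}F(c\,\cdot)$ for every $c>0$, and so covers steps $H$ of any length. By Lemma 1,

$$M\le CM\varepsilon^\alpha+C\Lambda^s,$$

where $C$ does not depend on $\varepsilon$. Choose $\varepsilon$ so that $C\varepsilon^\alpha\le\frac12$. Then $M\le2C\Lambda^s$. Returning from dilations to the norm $\phi\circ\sigma$ costs a factor of at most $2^s$. ■

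No constant valid for all gauge functions at once is claimed in Theorem 2. In particular, smoothness measured in the trace norm is not covered. This causes no restriction when the function is a power of the norm itself.

## 5. SMOOTHNESS OF NORMS

THEOREM 3. *Let $s>1$ be a noninteger, and let the symmetric gauge function $\phi$ on $\mathbb R^n$ be $s$-smooth with constant $K$. Then $\phi\circ\sigma$, on the real or complex $m\times n$ matrices, is $s$-smooth with a constant depending only on $s$ and $K$.*

*Proof.* Let $f=\phi^s$. Suppose that $\phi(x)\le1$, $\phi(y)\le1$ and $\phi(x\pm y)\ge2-\delta$, where $0<\delta\le\frac12$. With $t=2\delta$,

$$\phi(x\pm ty)\ge\phi(x\pm y)-(1-t)\ge1+\delta.$$

Hence $f(x+ty)+f(x-ty)-2f(x)\ge2\delta$. By (1.1) and (1.2), the left hand side is at most $C(s)K(2\delta)^{\min\{s,2\}}$. So $\delta$ is bounded below in terms of $s$ and $K$, and $\phi$ is uniformly nonsquare with a constant depending only on these. Now apply Theorem 2 to $f$. ■

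Let $E$ be the completion of the finitely supported real sequences under an absolutely symmetric norm $\phi$. Let $C_E$ be the completion of the finitely supported real or complex matrices under $\phi\circ\sigma$. This is the separable ideal of compact operators associated with $E$.

THEOREM 4. *Let $s>1$ be a noninteger.*

(i) *The norm of $C_E$ is $s$-smooth if and only if the norm of $E$ is $s$-smooth.*

(ii) *$C_E$ has an equivalent $s$-smooth norm if and only if $E$ has one. The norm on $C_E$ may then be taken to be unitarily invariant.*

*Proof.* Necessity follows in both parts by restriction to diagonal matrices.

If $\phi$ is $s$-smooth, Theorem 3 gives a single bound for $[(\phi\circ\sigma)^s]_s$ on all the spaces of finite matrices. By (1.2), the derivatives of order at most $k$ are bounded multilinear forms on the union of these spaces, and are uniformly continuous on bounded sets. They extend by continuity to $C_E$, together with their Taylor estimates. This proves (i).

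For (ii), let $\phi'$ be an equivalent $s$-smooth norm on $E$. Define $\phi_n^s$ on $\mathbb R^n$ by averaging $(\phi')^s$ over all signed permutations. The $\phi_n$ are symmetric gauge functions, uniformly equivalent to $\phi$ and uniformly $s$-smooth. By Theorem 3 and a diagonal argument, a subsequence of the norms $\phi_n\circ\sigma$ converges on every space of finite matrices. The limit is unitarily invariant and equivalent to $\phi\circ\sigma$, and it is $s$-smooth on all these spaces with a single constant. It extends to $C_E$ as in (i). ■

EXAMPLE 1. Let $E=l_p$, $1<p<\infty$. Hölder's inequality, applied to the derivatives of $\sum|x_i|^p$, shows that this norm is $p$-smooth. It is therefore $s$-smooth for $1<s\le p$. By Theorem 4, the Schatten $p$-norm is $k$ times Fréchet differentiable away from zero for every integer $1\le k<p$. This recovers the finite order differentiability proved in [9].

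It remains to show that the integers are real exceptions. In the next result $s=\ell$, so that (1.1) is the Lipschitz constant of the derivative of order $\ell-1$.

THEOREM 5. *Let $\ell\ge2$ be an integer. There are symmetric gauge functions on $\mathbb R^n$, $n=3,5,7,\dots$, which are all $\ell$-smooth with the same constant, but for which the $\ell$-smoothness constants of the norms generated on the real $n\times n$ matrices tend to infinity.*

*Proof.* Let $n=2N+1$. Fix an even integer $p>\ell$, and put $\phi_0(x)=(n^{-1}\sum x_i^p)^{1/p}$, so that $\|x\|_\infty\le n^{1/p}\phi_0(x)$. For $x=(x_0,\dots,x_{2N})$ with $x_0>0$, introduce coordinates $(c,r)$ by

$$x_{2i-1}=x_0(c_i+r_i),\qquad x_{2i}=x_0(c_i-r_i),\qquad1\le i\le N.$$

Fix distinct numbers $c_i^0\in(\frac12,1)$. Let $O_0$ be an open box centred at $(c^0,0)$, so small that the pairs $c_i\pm r_i$ range over disjoint compact subintervals of $(\frac12,1)$. Let $\omega$ be a smooth even convex function with $\omega(t)=|t|$ for $|t|\ge1$.

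Numbers $\varepsilon_i>0$ and open sets $O_i$ are now chosen inductively, so that $O_i$ contains

$$P_i=(c^0;\,2\varepsilon_1,\dots,2\varepsilon_i,0,\dots,0).$$

Given $O_{i-1}$, take a smooth function $0\le\chi_i\le1$ with compact support in $O_{i-1}$, even in every $r_j$ and equal to 1 near $P_{i-1}$. Put

$$w_i=\varepsilon_i^\ell\,\omega(r_i/\varepsilon_i)\,\chi_i,\qquad O_i=\operatorname{int}\{\chi_i=1\}\cap\{|r_i|>\varepsilon_i\}.$$

Then $P_i\in O_i$ if $\varepsilon_i$ is small. The derivatives of $w_i$ of order less than $\ell$ are $O(\varepsilon_i)$, and

$$D^\ell w_i=\omega^{(\ell)}(r_i/\varepsilon_i)\,\chi_i\,(dr_i)^\ell+O(\varepsilon_i).$$

The leading term vanishes outside $O_{i-1}\setminus O_i$, and these sets are disjoint for different $i$. When $\ell=2$, the leading term is positive semidefinite. So, for any $\eta>0$, the $\varepsilon_i$ can be chosen so that $w=\sum w_i$ has the following properties:

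(a) its derivatives of order at most $\ell$, measured in the $l_\infty$ norm, are bounded by a constant depending only on $\ell$;

(b) its Hessian is at least $-\eta I$;

(c) $w=\sum\varepsilon_i^{\ell-1}r_i$ near $P_N$.

Define $\psi(x)=x_0w(c,r)$ on the cone over $O_0$. Extend $\psi$ by absolute symmetry, and by zero elsewhere. This is consistent because $w$ is even in each $r_i$. Put

$$\phi=\phi_0+n^{-\ell/p}\psi.$$

On the hyperplane $x_0=1$, the Hessian of $\phi_0$ is positive definite over the closure of $O_0$. For small $\eta$ and $\varepsilon_i$, therefore, $\phi$ is a symmetric gauge function within a factor 2 of $\phi_0$.

Where $\psi\ne0$, $x_0$ is within a factor 2 of $\phi_0(x)$. By (a) and the inequality $\|x\|_\infty\le n^{1/p}\phi_0(x)$, the first $\ell$ derivatives of $n^{-\ell/p}\psi$ are bounded near the unit sphere, independently of $n$. The same holds for $\phi_0$, by Hölder's inequality applied to the polynomial $\phi_0^p$. Hence the $\phi$ are uniformly $\ell$-smooth.

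For $z_1,\dots,z_N\in\mathbb R^2$ near zero, the matrix

$$A(z)=(1)\oplus\bigoplus_{i=1}^N\begin{pmatrix}c_i^0+z_{i1}&z_{i2}\\z_{i2}&c_i^0-z_{i1}\end{pmatrix}$$

has singular values $1$ and $c_i^0\pm|z_i|$. Near the point $z_i=(2\varepsilon_i,0)$, property (c) gives $\psi(\sigma(A(z)))=\sum\varepsilon_i^{\ell-1}|z_i|$.

There is a unit vector $e\in\mathbb R^2$ along which the Euclidean norm has a nonzero $\ell$th derivative $\delta$ at $(2,0)$. Otherwise homogeneity and rotational invariance would make that norm a polynomial. Move every $z_i$ in the direction $e$. The corresponding matrix direction has norm at most 2, and the $\ell$th derivative of $\psi\circ\sigma$ is $N\delta$. The $\ell$th derivative of $\phi_0\circ\sigma$ is bounded independently of $n$, again by Hölder's inequality. So the $\ell$th derivative of $\phi\circ\sigma$ has modulus at least $|\delta|Nn^{-\ell/p}-C$, at a matrix of norm between $\frac14$ and 2. This tends to infinity, since $p>\ell$. ■
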